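# A two-thirds law for the optimal memory of delay-based reservoir computers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-delay reservoir emulates $N$ neurons with one nonlinear node. We determine how much such a device can remember when its kernel and input mask are chosen optimally, its feedback slope is at most one, and it is read with noise variance, or ridge parameter, $\lambda$. The information that it holds about a binary input stream is at most of order $N^{2/3}\log(N/\lambda)$, for every nonlinearity and every readout. We find the exact asymptotic constant at high precision and show that linear readouts attain the exponent $2/3$. The linearized model commonly used for reservoir design misses this optimum, since it can accurately recall only $O(\log(N/\lambda))$ lags. The stability threshold is sharp: any fixed bound on the slope that is larger than one allows memory proportional to $N$.

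**Key Words:** Reservoir computing, time-delay reservoir, memory capacity, mutual information, architecture optimization.

&nbsp;

A **time-delay reservoir (TDR)** processes a signal by injecting it into the equation

$$\dot x(t)=-x(t)+f(x(t-\tau),I(t))\tag{1}$$

and treating $N$ samples of the solution as neurons. Only a linear readout is trained, and the scheme has been built in electronic and optical hardware [2, 18, 19].

Grigoryeva, Henriques, Larger, and Ortega [12] asked how to choose the **kernel** $f$ and the input mask so as to maximize memory capacity. They argued that the best operation takes place around a stable equilibrium and obtained the sufficient stability condition $|\partial_xf|<1$. They then replaced the reservoir by a vector autoregressive (VAR(1)) model whose capacity is explicit. Three questions remain. What is the optimal memory of the actual nonlinear device? Does the linearized model find it? What does stability cost?

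To our knowledge, the best general upper bound available for nonlinear TDRs is the number of neurons, which bounds the memory of any reservoir with independent inputs [5, 11, 14]. Generic linear reservoirs attain that bound in exact arithmetic, although not numerically [3]. Noise limits for other network architectures were obtained in [9]. For delay systems, linearized analyses relate memory to the spectrum [17] and explain why it deteriorates when the delay resonates with the input clock [20]. A quantitative theory of memory in terms of the system parameters is listed as an open direction in [4].

This paper answers the three questions for large reservoirs. Its main contribution is a sharp capacity law that involves no linearization and no restriction on the input amplitude.

We use the architecture of [12] and also allow the delay to exceed the clock cycle. Fix $N\ge2$, a **separation between neurons** $0<d\le1$, a **mask** $\mathbf c\in\mathbb R^N$, and an integer **detuning** $0\le s\le N$, with $\tau=(N+s)d\ge1$. The input $\{z(t)\}_{t\in\mathbb Z}$ is independent and identically distributed (IID). We call it **binary** if it is uniform on $\{-1,1\}$. The **discrete time TDR** is the Euler scheme

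$$X_n=qX_{n-1}+p\,f(X_{n-N-s},I_n),\qquad q=\frac1{1+d},\quad p=1-q,\tag{2}$$

where $I_{(t-1)N+i}=c_iz(t)$ for $1\le i\le N$. The **continuous time TDR** is (1) with $I=I_n$ on $((n-1)d,nd]$ and $X_n=x(nd)$. In both cases the **neuron layer** $\mathbf x(t)$ has entries $x_i(t)=X_{(t-1)N+i}$. The reservoir is **synchronous** if $s=0$, which is the case studied in [12].

We choose units so that $|f|\le1$. A TDR always comes with a bounded stationary solution that is a function of the present and past inputs. Its **gain** is $\sup|\partial_xf|$. It is **stable** if the gain is at most one, and **strictly stable** if the gain is less than one. In the latter case the solution is unique and globally attracting. The Ikeda kernel $\eta\sin^2(x+\gamma I+\phi)$ with $|\eta|\le1$ is stable for every mask.

## 1 Results

### 1.1 Optimal memory in the stable regime

**Performance measures.** Let $0<\lambda\le1$. As in [12], the **capacity** for a task $y(t)$ is one minus the normalized mean square error of the ridge readout:

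$$C=\frac{\mathbf v^\top(\Gamma+\lambda\mathbb I)^{-1}(\Gamma+2\lambda\mathbb I)(\Gamma+\lambda\mathbb I)^{-1}\mathbf v}{\operatorname{var}(y(t))}.\tag{3}$$

Here $\Gamma$ is the covariance matrix of $\mathbf x(t)$ and $\mathbf v=\operatorname{Cov}(y(t),\mathbf x(t))$. We write $C_k$ for the capacity of the task $z(t-k)$ and set $\mathrm{MC}=\sum_{k\ge0}C_k$. The **horizon** is the largest $k$ with $C_k\ge1/2$.

Up to a factor of two, (3) is the capacity of a linear readout that sees the noisy layer

$$\mathbf Y(t)=\mathbf x(t)+\sqrt\lambda\,\mathbf G(t),$$

where the $\mathbf G(t)$ are independent standard Gaussian vectors (Appendix A). The **stored information** $\mathcal I$ is the mutual information, in nats, between the input history and $\mathbf Y(t)$. It limits nonlinear readouts as well. We put

$$\ell=\frac12\log\frac N\lambda,\qquad \delta_k=\frac{\ell+\log k}{k},\qquad D=\Big(\frac{6\log2}{\pi^2}\,\tau_*^2\Big)^{1/3},$$

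where $\tau_*=\tau$ in continuous time and $\tau_*=\tau/\sqrt{1+d}$ in discrete time. All proofs are in the Supplementary Material.

**Theorem 1.1 (Upper bounds).** *Every stable TDR, in discrete or continuous time, has the following properties.*

**(i)** *For binary inputs, $\mathrm{MC}\le4\mathcal I$ and*

$$\mathcal I\le\Big(1+\frac s{3N}+o(1)\Big)D\,\ell\qquad\text{as }\tau\to\infty,$$

*uniformly in $N$, $d$, $s$, $\lambda$, the kernel, and the mask.*

**(ii)** *For any IID input, any $k\ge1$, and any bounded task $y(t)=H(z(t-k),\dots,z(t-k-h))$,*

$$\operatorname{var}\big(\mathrm E[y(t)\mid\mathbf Y(t)]\big)\le K(h+1)\|H\|_\infty^2\big(\tau\delta_k^{3/2}+\delta_k\big),$$

*where $K$ is an absolute constant. In particular, for binary inputs the horizon is $O(\tau^{2/3}\ell)$.*

The proof does not use smoothness. It is enough that $f$ be 1-Lipschitz in $x$ on an interval containing the trajectory. Part (ii) shows that the limit cannot be avoided by dedicating the reservoir to a single remote lag.

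From now on $d$ is fixed, and constants may depend on it.

**Theorem 1.2 (Attainment).** *Let the input be binary and let $\delta>0$. There are $\gamma,K>0$ such that (i) and (ii) hold for all large $N$.*

**(i)** *There is a strictly stable TDR, with $s=O(N^{1/3})$ and a kernel that is linear along the trajectory, such that $C_k\ge1-\delta$ for all $k\le\gamma N^{2/3}$ and all $\lambda\le1$. This holds in discrete and in continuous time.*

**(ii)** *There is a strictly stable synchronous discrete time TDR such that $C_k\ge1-\delta$ for all $k\le\gamma N^{2/3}$ and all $\lambda\le N^{-K}$.*

**(iii)** *If $N\to\infty$ and $\log(1/\lambda)/\log N\to\infty$, then the supremum over strictly stable synchronous discrete time TDRs satisfies*

$$\sup_{f,\mathbf c}\mathcal I\;\sim\;\Big(\frac{6\log 2}{\pi^2}\cdot\frac{d^2N^2}{1+d}\Big)^{1/3}\cdot\frac12\log\frac1\lambda .\tag{4}$$

A single analog register read at this precision holds about $\frac12\log(1/\lambda)$ nats. By (4), the best stable reservoir is worth $D\approx0.75\,\tau_*^{2/3}$ such registers.

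### 1.2 The approximating model and the stability threshold

**The VAR(1) model.** Up to an additive constant, the model of [12] is

$$\mathbf x(t)=A\,\mathbf x(t-1)+\boldsymbol\varepsilon(z(t)),\qquad A_{ij}=pa\,q^{i-j}1_{j\le i}+q^i1_{j=N}.\tag{5}$$

Here $a\in(-1,1)$ is the slope of the kernel at the equilibrium and $A$ is the **connectivity matrix**. We allow any square integrable injection $\boldsymbol\varepsilon$, which covers all kernels, masks, and Taylor orders.

**Theorem 1.3.** *Consider the stationary solution of (5), with any IID input and with neuron variances at most one. Every square integrable task $H(z(t-k))$, $k\ge1$, has capacity at most $K\sqrt{\delta_k}$, where $K$ depends only on $d$. In particular, the horizon is $O(\ell)$.*

**Beyond the threshold.** An arbitrarily small fixed violation of the stability condition removes the two-thirds law.

**Theorem 1.4.** *Let the input be binary and let $\Lambda>1$. There are $\gamma,K>0$ and synchronous discrete time TDRs of gain less than $\Lambda$ such that $C_k\to1$ as $N\to\infty$, uniformly in $k\le\gamma N$ and $\lambda\le N^{-K}$.*

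## 2 Discussion

Take the synchronous architecture of [12], binary inputs, and $\lambda=N^{-K}$ with $K$ large and fixed. The theorems and the classical bound $\mathrm{MC}\le N$ give the following picture.

| Class over which one optimizes | Largest number of lags with $C_k\ge1/2$ |
|---|---|
| VAR(1) models | $O(\log N)$ |
| Stable nonlinear reservoirs | between $\gamma N^{2/3}$ and $O(N^{2/3}\log N)$ |
| Gain below any fixed $\Lambda>1$ | of order $N$ |

The exponent has a simple heuristic explanation in the space-time picture of delay equations [10]. After $k$ round trips a pulse has diffused to width $\sqrt k$, so the loop has room for about $\tau/\sqrt k$ pulses. Storing $k$ of them requires $k^{3/2}\lesssim\tau$. Theorem 1.1 shows that no stable nonlinearity can undo this diffusion.

Two design rules follow. First, adding virtual neurons to a loop of fixed length raises the upper bound only logarithmically. Second, a detuning of order $N^{1/3}$ neurons takes a linear reservoir from a logarithmic horizon to the optimal exponent. This quantifies the benefit of the desynchronized clocks used in [19, 20].

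Nonlinearity is usually regarded as harmful to memory [5, 13]. The first two rows of the table show that, in the synchronous architecture, it can enlarge the horizon from a logarithm to a power of $N$. The last row shows that stability, understood as a slope of at most one along the trajectory, costs a factor $N^{1/3-o(1)}$.

The kernels in Theorems 1.2(ii), 1.2(iii), and 1.4 are designed for the purpose and depend on $N$. We do not know whether synchronous Mackey–Glass or Ikeda reservoirs reach the exponent $2/3$. Our lower bounds treat noise at the readout only. For linear readouts, the factor $\ell$ between the upper and lower bounds remains open.

---

# Supplementary material

## A Notation and standard facts

We write $\mathrm I(\cdot\,;\cdot)$ for mutual information, $\mathrm h$ for differential entropy, and $x^+=\max(x,0)$. For matrices, $\|\cdot\|_\infty$ is the maximum row sum norm. We set $\beta=q/p^2=(1+d)/d^2$. A **geometric variable** $\zeta$ has $\mathrm P(\zeta=j)=pq^j$ for $j\ge0$. Its mean is $1/d$ and its variance is $\beta$.

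The best affine function of $\mathbf Y(t)$ explains the fraction $\tilde C=\mathbf v^\top(\Gamma+\lambda\mathbb I)^{-1}\mathbf v/\operatorname{var}(y)$ of the variance of $y$. Comparison with (3) gives $\tilde C\le C\le2\tilde C$. Hence, if $\operatorname{var}(y)=1$, then for every $\mathbf W\in\mathbb R^N$,

$$1-\mathrm E[(\mathbf W^\top\mathbf x-y)^2]-\lambda\|\mathbf W\|^2\le C\le2\operatorname{var}(\mathrm E[y\mid\mathbf Y]).\tag{A.1}$$

For bounded $y$ and independent $Z_1,Z_2,\dots$, Pinsker's inequality and the chain rule give, respectively,

$$\operatorname{var}(\mathrm E[y\mid\mathbf Y])\le2\|y\|_\infty^2\,\mathrm I(y;\mathbf Y),\qquad\sum_r\mathrm I(Z_r;\mathbf Y)\le\mathrm I((Z_r)_r;\mathbf Y).\tag{A.2}$$

For a random vector $X$ in $\mathbb R^n$, put $J(X)=\mathrm I(X;X+G)$, with $G$ an independent standard Gaussian vector. If $X$ takes finitely many values in a Hilbert space, we define $J(X)$ in any finite dimensional subspace containing them. With $X'$ an independent copy of $X$,

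$$-\log\mathrm E\,e^{-\|X-X'\|^2/8}\le J(X)\le\tfrac12\mathrm E\|X\|^2.\tag{A.3}$$

These are the cutoff rate and power bounds for the Gaussian channel [8].

## B Information loss in nonlinear recursions

We use the following result of Aishwarya and Li.

**Theorem B.1 (Entropic Kneser–Poulsen theorem [1, Theorem 1.7]).** *If $T:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz, then $\mathrm h(T(X)+G)\le\mathrm h(X+G)$ for every random vector $X$.*

By Kirszbraun's extension theorem, it follows that $J(T(X))\le J(X)$ for every finitely valued $X$ and every 1-Lipschitz map between Hilbert spaces.

The next proposition is an information-theoretic analogue of the Douady–Oesterlé dimension estimate [6]. It holds at every finite precision and needs no derivatives.

**Proposition B.2.** *Let $\mathcal H,\mathcal H'$ be separable Hilbert spaces. Let $P:\mathcal H'\to\mathcal H$ be a compact linear map with nonzero singular values $e^{-\chi_1}\ge e^{-\chi_2}\ge\cdots$. Let $S_i=PT_i(S_{i-1})$ for $1\le i\le m$, where each $T_i:\mathcal H\to\mathcal H'$ is 1-Lipschitz and $S_0$ is random with $\|S_0\|\le R$. If $F:\mathcal H\to\mathbb R^n$ is $L$-Lipschitz and $\bar\ell\ge\log(LR/\sqrt\lambda)$, then*

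$$J\big(F(S_m)/\sqrt\lambda\big)\le\frac12+\sum_j(\bar\ell-m\chi_j)^+.$$

**Proof.** Suppose first that $S_0$ is finitely valued. If $E$ is a symmetric matrix with $E\ge\mathbb I$, then

$$J(EX)=\log\det E+\mathrm h(X+E^{-1}G)-\mathrm h(G)\le\log\det E+J(X).$$

The inequality holds because $G$ has the law of $E^{-1}G$ plus an independent Gaussian vector.

Put $\rho=e^{-\bar\ell/m}$. Let $E$ multiply the $j$th right singular vector of $P$ by $\max(1,e^{-\chi_j}/\rho)$ and fix the kernel of $P$. Then $E$ differs from the identity only on a finite dimensional subspace, and $P=\rho P_0E$ with $\|P_0\|\le1$. Apply Theorem B.1 to $P_0$, the inequality above to $E$, and Theorem B.1 to $T_i$. For every $\alpha>0$ this yields

$$J(\alpha S_i)\le J(\alpha\rho S_{i-1})+\sum_j(\bar\ell/m-\chi_j)^+.$$

Theorem B.1 also gives $J(F(S_m)/\sqrt\lambda)\le J(LS_m/\sqrt\lambda)$. After $m$ iterations, the remaining term is $J(Le^{-\bar\ell}S_0/\sqrt\lambda)$, which is at most $1/2$ by (A.3).

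For general $S_0$, approximate it almost surely by finitely valued vectors in the same ball. The outputs converge in $\mathbb R^n$, and mutual information is lower semicontinuous under weak convergence. $\square$

## C The reservoir map and the upper bounds

Put $N'=N+s$, so that $\tau_*=N'/\sqrt\beta$ in discrete time. The **state** of the reservoir is its history over one delay period, and a **round trip** advances it by one such period. We give the state the norm

$$\|x\|_*^2=\sum_{i=1}^{N'}x_i^2+\frac{x_{N'}^2}d\qquad\text{or}\qquad\|x\|_*^2=\int_0^\tau x^2+x(\tau)^2$$

in discrete or continuous time, respectively. In the second case the state space is $L^2(0,\tau)\oplus\mathbb R$, and $\|x\|_*^2$ is twice the Lyapunov–Krasovskiy functional used in [12].

**Lemma C.1.** *Given the inputs, every round trip of a stable TDR has the form $P\circ T$, where $T$ is 1-Lipschitz and $P$ is a fixed compact linear contraction. The function $\nu(\chi)=\sum_j(1-\chi_j/\chi)^+$ associated to $P$ satisfies*

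$$\nu(\chi)\le2+2\tau_*\sqrt\chi\quad(0<\chi\le1),\qquad\nu(\chi)\le2+\Big(\frac23+o(1)\Big)\frac{\tau_*\sqrt{2\chi}}\pi\quad(\chi\to0),$$

*uniformly in all parameters.*

**Proof.** In discrete time, let

$$T(x)=\big(x_{N'}/\sqrt d,\ f(x_1,I_1),\dots,f(x_{N'},I_{N'})\big),$$

where the $I_i$ are the inputs of that round trip. This map is 1-Lipschitz into Euclidean space. Let $P$ send $(x_0/\sqrt d,v_1,\dots,v_{N'})$ to the solution $(x_1,\dots,x_{N'})$ of $x_i=qx_{i-1}+pv_i$. Expanding the square gives

$$v_i^2=x_i^2+\beta(x_i-x_{i-1})^2+(x_i^2-x_{i-1}^2)/d,$$

and therefore

$$\frac{x_0^2}d+\sum_iv_i^2=\|x\|_*^2+\beta\sum_{i=1}^{N'}(x_i-x_{i-1})^2.\tag{C.1}$$

In continuous time, $T$ keeps the endpoint value and applies $f$ pointwise, while $P$ solves $\dot x+x=v$ with given $x(0)$. The corresponding identity is

$$x(0)^2+\int_0^\tau v^2=\|x\|_*^2+\int_0^\tau\dot x^2.\tag{C.2}$$

In both cases $\|P\|\le1$.

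Now require that $x$ vanish at the right endpoint and be orthogonal to the first $j$ eigenvectors of the Neumann Laplacian, on the path $\{1,\dots,N'\}$ or on $[0,\tau]$. These are $j+1$ linear conditions. Under them, the right side of (C.1) or (C.2) is at least $(1+\omega_j^2)\|x\|_*^2$, where

$$\omega_j=\frac{2N'}{\tau_*}\sin\frac{\pi j}{2N'}\quad(j\le N'-2)\qquad\text{or}\qquad\omega_j=\frac{\pi j}{\tau_*}.$$

The min-max principle shows that $P$ is compact and that $\chi_{j+2}\ge\frac12\log(1+\omega_j^2)$.

In both cases $\omega_j\ge2j/\tau_*$. If $\chi_{j+2}<\chi\le1$, then $\omega_j^2<7\chi$ and hence $j<2\tau_*\sqrt\chi$. This proves the first bound. As $\chi\to0$, the same indices satisfy $\chi_{j+2}\ge(1-o(1))\pi^2j^2/(2\tau_*^2)$. Comparison with $\int_0^1(1-y^2)\,dy=2/3$ proves the second bound. $\square$

**Lemma C.2.** *Let $k,r\ge1$ and suppose that $m=\lfloor(k-1)N/N'\rfloor\ge1$. Let $Z_{\rm old}$ be the inputs up to time $t-k$ and $Z_{\rm new}$ all later inputs. Then, with $\bar\ell=\ell+\frac12\log(16r)$,*

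$$\mathrm I\big(Z_{\rm old};\mathbf Y(t),\dots,\mathbf Y(t+r-1)\mid Z_{\rm new}\big)\le\tfrac12+\bar\ell\,\nu(\bar\ell/m).$$

**Proof.** Fix $Z_{\rm new}$. The state $S_0$ at the end of layer $t-k$ is a function of $Z_{\rm old}$. The next $m$ round trips end before layer $t$ begins, and the $r$ layers in the statement are contained in the following $r+1$ round trips.

In discrete time, those layers are therefore a $\sqrt{r+1}$-Lipschitz function of $S_m$. Also $\|S_0\|_*^2\le N'+1/d\le4N$.

In continuous time, the squares of the samples taken during one round trip sum to at most $\frac2d\int(x^2+\dot x^2)$. By (C.2), the layers are a $\sqrt{2(r+1)/d}$-Lipschitz function of $S_m$. Also $\|S_0\|_*^2\le\tau+1\le4Nd$.

In both cases $L^2R^2\le16rN$, and Proposition B.2 applies. $\square$

**Proof of Theorem 1.1.** (i) By (A.1) and (A.2),

$$\mathrm{MC}\le4\sum_k\mathrm I(z(t-k);\mathbf Y(t))\le4\mathcal I.$$

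Apply Lemma C.2 with $r=1$. Put $\chi=\pi^2D^2/(2\tau_*^2)$, which equals $3\log2/D$, and take the smallest $k$ for which $m\ge\bar\ell/\chi$. The $k$ most recent inputs have entropy

$$k\log2\le(1+s/N)\,\bar\ell D/3+O(1).$$

Given them, the older inputs contribute at most

$$\tfrac12+\bar\ell\,\nu(\chi)\le(\tfrac23+o(1))\,\bar\ell D,$$

by Lemma C.1. Adding the two terms proves the claim, since $\bar\ell\sim\ell$.

(ii) We may assume that $\delta_k$ is smaller than a suitable absolute constant, since otherwise the bound is trivial. Apply Lemma C.2 with both of its parameters equal to $r=\lfloor k/2\rfloor$. Then $m\ge k/8$ and $\bar\ell/m=O(\delta_k)$ is at most one.

Consider the variables $y(t+j)$ with $0\le j<r$ and $j$ a multiple of $h+1$. There are at least $r/(h+1)$ of them, and they are independent functions of $Z_{\rm old}$. Stationarity, (A.2), and the independence of $Z_{\rm old}$ and $Z_{\rm new}$ give

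$$\frac r{h+1}\,\mathrm I(y(t);\mathbf Y(t))\le\frac12+\bar\ell\Big(2+2\tau_*\sqrt{\bar\ell/m}\Big).$$

Dividing by $r/(h+1)$ and using the first inequality in (A.2) proves the bound.

Finally, $\log\tau=O(\ell)$. Hence $k\ge b\tau^{2/3}\ell$ implies $\delta_k=O(\tau^{-2/3}b^{-1}\log b)$ for large $b$. By (A.1), $C_k<1/2$ for all such $k$ once $b$ is a large enough constant. $\square$

## D The detuned linear reservoir

**Proof of Theorem 1.2(i).** Let $b$ be a large constant, and set

$$m=\lfloor\gamma N^{2/3}\rfloor,\qquad s=\lceil b\sqrt m\rceil,\qquad a=1-1/m,$$

with $\gamma$ so small that $N\ge2bms$. Take $f(x,I)=ax+I$. Let $c_i=1/6$ for $i\le s$ and $c_i=0$ otherwise.

Let $\zeta_0,\zeta_1,\dots$ be independent geometric variables. In continuous time, use exponential variables of mean $1/d$ instead. The bounded solution satisfies $X_n=\mathrm E[aX_{n-\zeta_0-N-s}+I_{n-\zeta_0}]$, where expectations are taken over the $\zeta$'s only.

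Put $\vartheta_k=i-ks-\zeta_0-\dots-\zeta_k$. This sequence decreases by at least $s$ at each step, so it visits each interval $(0,s]-lN$ at most once. Let $k_l$ be the time of that visit, with $k_l=\infty$ if there is none. Iterating the equation gives

$$6x_i(t)=\mathrm E\sum_{l\ge0}a^{k_l}z(t-k_l-l),$$

where terms with $k_l=\infty$ vanish.

Let $\theta=1/(2ms)$. For large $m$ we have $a\,\mathrm Ee^{\theta(s+\zeta_0)}\le1$, so $a^ke^{-\theta\vartheta_k}$ is a positive supermartingale. Optional stopping gives

$$\mathrm Ea^{k_l}\le2e^{-\theta lN}\le2e^{-bl}.$$

In particular $|f|\le1/2$ along the trajectory. We may therefore saturate $f$ smoothly outside that range without increasing its gain.

Let $k\le m$, and consider the neurons $i$ with $|i-ks-(k+1)/d-s/2|\le s/4$. For each of them, Chebyshev's inequality gives $\mathrm P(k_0\ne k)=O(b^{-2})$. Hence

$$|6x_i(t)-a^kz(t-k)|=O(b^{-2})$$

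for every input sequence. Since $a^k\ge1/4$, the average of $6a^{-k}x_i(t)$ over these neurons is a readout with error $O(b^{-2})$ and $\|\mathbf W\|^2=O(1/s)$. For large $b$, (A.1) concludes the proof. $\square$

## E Synchronous nonlinear reservoirs

In this appendix $s=0$, time is discrete, the input is binary, and $N$ is large.

### E.1 A clock inside a stable reservoir

We first show that a time-invariant kernel can emulate a time-varying one without losing stability. The clock is restarted by a rare input word, as in the marker method of finitary coding [16].

Fix an integer $Q\ge N$, and put $w=\lceil2\log_2Q\rceil$ and $M=Q^3$. A **marker** ends at $t$ if $z(t)=\dots=z(t-w+1)=1$. The time $t$ is a **reset** if a marker ends at $t$ or at $t-1$. Let $n(t)\ge0$ be the time elapsed since the last reset. We have

$$\mathrm P(n(t)\le Q)\le(Q+2)2^{-w},\qquad\mathrm P(n(t)>M)\le(1-2^{-w})^{\lfloor M/w\rfloor}.$$

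Thus the event $\mathcal E=\{Q<n(t)\le M\}$ has probability at least $1-3/Q$.

A **program** is a family of smooth maps $g_{i,n,z}:[-1,1]\to[-1,1]$, indexed by $1\le i\le N$, $1\le n\le M$, and $z=\pm1$. Put $e_1=1/p$ and $e_i=1$ for $i\ge2$. For $n>M$ we set $g_{i,n,z}(u)=(1-e_i/M)u$. The **run** of the program is the process $\mathbf u(t)\in[-1,1]^N$ that vanishes at resets and otherwise satisfies

$$u_i(t)=qu_{i-1}(t)+p\,g_{i,n(t),z(t)}(u_i(t-1)),\qquad u_0(t)=u_N(t-1).$$

**Lemma E.1.** *Let $\Lambda\ge1$, and consider a program with $|g'_{i,n,z}|<\Lambda$. There is a synchronous TDR of gain less than $\Lambda$ such that, at all times other than resets,*

$$\mathbf x(t)=\mathbf x^0(t)+\epsilon\,\mathbf u(t).$$

*Here $\epsilon$ and $\mathbf x^0(t)$ do not depend on the program, $Q^{-K_1}\le\epsilon\le1$ with $K_1=K_1(d)$, and $x^0_2(t)=\dots=x_N^0(t)$ at all times. At resets, $|x_i(t)-x_i^0(t)|\le q^i$.*

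**Proof.** We superpose the program, a counter, and a short input register at three different amplitudes.

*The counter.* Put $\psi_n=1-(1-1/M)^n$ and $\kappa=1/(64M^2)$. We define an auxiliary process by

$$v_i(t)=qv_{i-1}(t)+p\,\varphi_i(v_i(t-1)),\qquad v_0(t)=v_N(t-1),$$

where $\varphi_i$ depends on $z(t)$ and on whether $t$ is a reset.

At resets take $\varphi_i=0$ for $i<N$ and $\varphi_N(v)=-q^Nv/p$, on the domain $[-2,2]$. Then $v_N(t)=0$, and $v_i(t)=q^iv_N(t-1)$ for $i<N$. Two consecutive resets therefore give $\mathbf v=0$, and resets always come in runs of length at least two.

At other times take, for $n\ge0$ and $|u|\le1$,

$$\varphi_i(\psi_n+\kappa u)=\psi_n+\frac{e_i}M(1-\psi_n)+\kappa\,g_{i,n+1,z(t)}(u).$$

For $n\ge M$ these prescriptions agree with the affine map $v\mapsto v+e_i(1-v)/M$, which we use on all of $[\psi_M-\kappa,1+\kappa]$. Since $\psi_{n+1}=\psi_n+(1-\psi_n)/M$, substitution shows that $v_i(t)=\psi_{n(t)}+\kappa u_i(t)$ outside resets.

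For $n<M$ we have $\psi_{n+1}-\psi_n\ge1/(4M)$. Thus $\varphi_i$ is prescribed on $M+1$ intervals at mutual distance at least $1/(8M)$. It differs by at most $2\kappa$ from the affine map above, whose slope lies in $[0,1-1/M]$. Difference quotients between distinct intervals are therefore bounded in absolute value by

$$1-1/M+32\kappa M=1-1/(2M).$$

Hence, at resets and at other times, $\varphi_i$ has Lipschitz constant less than $\Lambda$, and $|v_i|,|\varphi_i|\le2$.

*The register.* The kernel must also be able to recognize resets. Put

$$B=2+8/p^2,\qquad r(t)=\sum_{j<w}B^{-j}z(t-j).$$

The pair $(r(t-1),z(t))$ determines whether $t$ is a reset. Looking at the first digit at which two words differ shows two things. Distinct values of $r$ are at least $B^{-w}$ apart. Also, given $z(t)$, the value $r(t)$ is a function of $r(t-1)$ with Lipschitz constant at most $1/(B-2)=p^2/8$.

Let $\eta_1=1$ and $\eta_i=p/4$ for $i\ge2$. The layers $(\eta_ir(t))_i$ satisfy the reservoir recursion with kernel values

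$$\varrho_1=\frac{r(t)-q\eta_Nr(t-1)}p,\qquad\varrho_i=\frac{\eta_i-q\eta_{i-1}}p\,r(t)\quad(i\ge2).$$

Given $z(t)$, each $\varrho_i$ is a $\frac12$-Lipschitz function of $\eta_ir(t-1)$, and $|\varrho_i|\le3/p$.

*Superposition.* Put $\kappa_1=pB^{-w}/128$ and

$$x_i(t)=\tfrac p{10}\big(\eta_ir(t)+\kappa_1v_i(t)\big),\qquad f_{i,z}\big(\tfrac p{10}(\eta_ir+\kappa_1v)\big)=\tfrac p{10}\big(\varrho_i+\kappa_1\varphi_i(v)\big),$$

where $(r,z)$ selects the version of $\varphi_i$. Then $\mathbf x(t)$ satisfies the reservoir recursion with kernels $f_{i,z(t)}$.

Distinct values of $\eta_ir$ are at a distance $\Delta\ge32\kappa_1$. The corresponding difference quotients of $f_{i,z}$ are at most

$$\frac{\Delta/2+4\kappa_1}{\Delta-4\kappa_1}\le\frac57.$$

So $f_{i,z}$ is smooth on finitely many disjoint compact intervals, is bounded by $1/2$, and has Lipschitz constant less than $\Lambda$. Extend it slightly beyond each interval, interpolate linearly, and round the corners. This gives a smooth function on $\mathbb R$, bounded by one, with $\sup|f'_{i,z}|<\Lambda$.

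Finally take $c_i=i$ and $f(x,I)=\sum_{i,z}\omega(I-iz)f_{i,z}(x)$, where $0\le\omega\le1$ is smooth, supported in $(-\frac12,\frac12)$, and equal to one at zero. The claims hold with $\epsilon=p\kappa_1\kappa/10$ and $x_i^0(t)=\frac p{10}(\eta_ir(t)+\kappa_1\psi_{n(t)})$. $\square$

**Corollary E.2.** *Let $Q=N^5$. Suppose that $\mathbf W$ is supported on indices $i\ge\sqrt N$, that $\sum_iW_i=0$ and $\|\mathbf W\|_1\le N^2$, and that $|\mathbf W^\top\mathbf u(t)-z(t-k)|\le\delta'$ on $\mathcal E$. Then $C_k\ge1-\delta'^2-O(1/N)$ for $\lambda\le N^{-K}$, where $K=K(d)$.*

**Proof.** Use the readout $\mathbf W/\epsilon$. It annihilates $\mathbf x^0(t)$, so its output is $\mathbf W^\top\mathbf u(t)$ outside resets. Since $q^{\sqrt N}\le\epsilon$, the output is bounded by $N^2$ at all times. The complement of $\mathcal E$ thus contributes $O(N^4/Q)$ to the mean square error. The penalty in (A.1) is at most $\lambda N^4Q^{2K_1}$, so $K=10K_1+5$ suffices. $\square$

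### E.2 Linear readouts

The construction adapts the $N$-path filter of circuit theory [7]: several slow channels are modulated at different frequencies and then recombined.

**Proof of Theorem 1.2(ii).** Let $b$ be a large constant, and set

$$m=\lfloor\gamma N^{2/3}\rfloor,\qquad a=1-1/m,\qquad\Pi=\lceil b\sqrt m\rceil,\qquad L=\lceil m/d\rceil+1,$$

with $\gamma$ so small that $16\Pi L\le N$.

A **track** consists of $L$ consecutive neurons, labeled $j=0,\dots,L-1$, preceded by $L$ idle neurons on which $g=0$. Neurons outside all tracks are also idle. Given sequences $\omega_n,\omega'_n\in[-1,1]$, put $\alpha_n=1+\omega'_n/(8m)$ and program the track by

$$g_{j,n,z}(u)=a\frac{\alpha_n}{\alpha_{n-1}}u+1_{j=0}\frac{\alpha_n\omega_n}{2m}z.$$

The slope lies in $[0,1-5/(7m)]$ and the constant term is at most $9/(16m)$ in absolute value. Hence Lemma E.1 applies with $\Lambda=1$. For $n=n(t)\le M$, the run is

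$$u_j(t)=\frac{p\alpha_n}{2m}\sum_{k<n}a^k\Phi_j(k)\,\omega_{n-k}\,z(t-k)+O(q^L),\qquad\Phi_j(k)=\binom{j+k}kq^jp^k.$$

The error is the signal that crosses the idle neurons. It cannot grow, because all slopes lie in $[0,1]$.

Subtract a second track with the same $\omega$ and with $\omega'=0$. Up to $O(q^L)$, this leaves

$$\frac p{16m^2}\sum_{k<n}a^k\Phi_j(k)\,\omega'_n\omega_{n-k}\,z(t-k).$$

For each $0\le r<\Pi$, let $\omega_n$ and $\omega'_n$ range independently over $\cos(2\pi rn/\Pi)$ and $\sin(2\pi rn/\Pi)$. This uses $8\Pi$ tracks in total.

Fix a lag $k_0\le m$. We have

$$1_{k\equiv k_0\ (\mathrm{mod}\ \Pi)}=\frac1\Pi\sum_{r<\Pi}\cos\frac{2\pi r\,(n-(n-k)-k_0)}\Pi .$$

The right side is a linear combination of the products $\omega'_n\omega_{n-k}$. Its coefficients do not depend on $n$ or $k$, and their absolute values sum to at most $4$. With $j=\lceil k_0/d\rceil$, we obtain a readout with $\sum_iW_i=0$ such that, on $\mathcal E$,

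$$\mathbf W^\top\mathbf u(t)=\sum_{\substack{0\le k<n\\k\equiv k_0\ (\mathrm{mod}\ \Pi)}}a^{k-k_0}\frac{\Phi_j(k)}{\Phi_j(k_0)}z(t-k)+O(\|\mathbf W\|_1q^L).\tag{E.1}$$

Its norm satisfies $\|\mathbf W\|_1=O(m^2/\Phi_j(k_0))$.

Now $\Phi_j(k+1)/\Phi_j(k)=p+q\,dj/(k+1)$, and $k_0\le dj<k_0+1$. Multiplying these ratios gives

$$\frac{\Phi_j(k)}{\Phi_j(k_0)}\le\exp\Big(-\frac{q\,\Delta(\Delta-1)}{4(m+\Delta)}\Big),\qquad\Delta=|k-k_0|.$$

Since $\sum_k\Phi_j(k)=1/q$, it follows that $1/\Phi_j(k_0)=O(\sqrt m)$. Therefore $\|\mathbf W\|_1=O(m^{5/2})\le N^2$.

Since $a^{k-k_0}\le4$, the terms with $k\ne k_0$ in (E.1) have total absolute value at most $8\sum_{i\ge1}e^{-qb^2i/8}$ for large $m$. This is as small as we wish when $b$ is large, and Corollary E.2 concludes the proof. $\square$

### E.3 The sharp constant

**Lemma E.3.** *For $a=1-1/N$, the connectivity matrix $A$ has $D'$ eigenvalues, counted with multiplicity, whose product has modulus at least $1/2$, where $D'\le D$ and $D'\sim D$.*

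**Proof.** The vector $(e^{\theta},\dots,e^{N\theta})$ is an eigenvector with eigenvalue $e^{N\theta}$ whenever $e^{N\theta}(1-qe^{-\theta})=pa$. For an integer $|j|\le D$, write $\theta=(2\pi\mathrm ij+y)/N$. It suffices to solve

$$y=\log a-\Psi(\theta),\qquad\Psi(\theta)=\log\frac{1-qe^{-\theta}}p=\frac\theta d-\frac\beta2\theta^2+O(|\theta|^3).$$

For large $N$ the right side is a contraction of the disc $|y|\le1$, so there is a solution $y_j$ in that disc. Since $|\theta|=O(N^{-1/3})$ and $\operatorname{Re}\theta=O(1/N)$, the eigenvalue $\mu_j=e^{y_j}$ satisfies

$$\log|\mu_j|=-2\pi^2j^2/\tau_*^2+O(1/N).$$

The numbers $e^\theta$ are distinct, so the eigenvectors are linearly independent. For fixed $0<\eta<1$, summing over $|j|\le\eta D/2$ gives $-\eta^3\log2+o(1)$. Let $\eta\to1$ slowly. $\square$

The next argument uses random translations, as in the dimension theory of self-affine sets [15] and in random coding [8].

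**Proof of Theorem 1.2(iii).** The upper bound is Theorem 1.1(i), since $\ell\sim\frac12\log(1/\lambda)$.

For the lower bound take $Q=\max(N,\lceil2D\ell\rceil)$, so that $\log Q=o(\ell)$. Use the program $g_{i,n,z}(u)=au+b_i(n)z$, with $a=1-1/N$ and $|b_i(n)|\le1/N$. On $\mathcal E$, with $n=n(t)$, Lemma E.1 gives

$$\mathbf x(t)=\mathbf x^0(t)+\epsilon\sum_{k<n}A^k\boldsymbol\xi(n-k)\,z(t-k),\tag{E.2}$$

where $\xi_i(n)=q\xi_{i-1}(n)+pb_i(n)$ and $\xi_0(n)=0$. Every family $\boldsymbol\xi$ with entries bounded by $p/(2N)$ arises in this way. We call such families admissible.

Choose all entries of $\boldsymbol\xi(1),\dots,\boldsymbol\xi(M)$ as independent centered Gaussians of variance $Q^{-4}$. The probability that they are not admissible is $o(1/Q)$. We use (E.2) to define $\mathbf x(t)$ on $\mathcal E$ for all $\boldsymbol\xi$, admissible or not.

Let $Z$ be the $Q$ most recent inputs and $Z_{\rm old}$ the earlier ones. Call $Z_{\rm old}$ good if $\mathrm P(\mathcal E\mid Z_{\rm old})\ge1/2$. With probability $1-O(1/Q)$, the event $\mathcal E$ occurs and $Z_{\rm old}$ is good. Condition on $\mathcal E$ and on a good $Z_{\rm old}$. Then $n(t)=n(t-Q)+Q$ is fixed, and $Z$ is uniform on a set of at least $2^{Q-1}$ words.

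Let $Z'$ be a conditionally independent copy of $Z$, with corresponding layer $\mathbf x'$. The probability that $Z=Z'$ is at most $2^{1-Q}$. The probability that their most recent disagreement is at lag $k$ is at most $2^{1-k}$. In that case $\mathbf x-\mathbf x'$ equals $\pm2\epsilon A^k\boldsymbol\xi(n-k)$ plus a vector independent of $\boldsymbol\xi(n-k)$.

Define $\ell'$ by $e^{\ell'}=\epsilon Q^{-2}/\sqrt\lambda$, so that $\ell'\le\ell$ and $\ell'\sim\ell$. Gaussian integration over $\boldsymbol\xi(n-k)$ gives

$$\mathrm E_{\boldsymbol\xi}\,e^{-\|\mathbf x-\mathbf x'\|^2/(8\lambda)}\le\det\big(\mathbb I+e^{2\ell'}A^k(A^k)^\top\big)^{-1/2}\le e^{-D'\ell'}2^k.$$

For the last step, Weyl's inequality and Lemma E.3 show that the $D'$ largest singular values of $A^k$ have product at least $2^{-k}$.

Sum over $k<Q$, and note that $2^{-Q}\le e^{-D\ell}$. By (A.3) and Jensen's inequality, the conditional law of $\mathbf x$ satisfies

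$$\mathrm E_{\boldsymbol\xi}\,J(\mathbf x/\sqrt\lambda)\ge D'\ell'-\log(2Q+2)=(1-o(1))D\ell.$$

This conditional information never exceeds $Q\log2$, so discarding the inadmissible $\boldsymbol\xi$ costs $o(1)$. Averaging over $Z_{\rm old}$, we find one admissible $\boldsymbol\xi$ for which

$$\mathrm I\big(\mathbf x(t);\mathbf Y(t)\mid Z_{\rm old},1_{\mathcal E}\big)\ge(1-o(1))D\ell.$$

The left side is at most $\mathcal I$, because $\mathbf Y(t)$ depends on the inputs only through $\mathbf x(t)$. $\square$

### E.4 Gain above one

**Proof of Theorem 1.4.** Each bit will travel as a pulse whose shape is restored at every round trip.

*The pulse.* Fix $1<\Lambda_1<\Lambda$. Let $\phi(y)=(L-|y|)^+$, with $L$ a large fixed integer. Let $\bar\zeta=1/d-\zeta$, with $\zeta$ geometric, so that $\mathrm E\bar\zeta=0$. We claim that, for some $\eta\in(0,1]$,

$$\Lambda_1\mathrm E\phi(y+\bar\zeta)\ge\phi(y)+\eta+1_{|y|\le L/2}\qquad(|y|<L).\tag{E.3}$$

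For $|y|\le L/2$ this follows from $\mathrm E\phi(y+\bar\zeta)\ge\phi(y)-\mathrm E|\bar\zeta|$ and $\phi(y)\ge L/2$. For $L/2<|y|<L$,

$$\mathrm E\phi(y+\bar\zeta)\ge\mathrm E\big(\phi(y)-\operatorname{sign}(y)\bar\zeta\big)^+-2\,\mathrm E\big[|\bar\zeta|\,1_{|\bar\zeta|>L/2}\big].$$

The first term is at least $\max(\phi(y),\frac12\mathrm E|\bar\zeta|)$, and the second tends to zero as $L\to\infty$. This proves (E.3).

*The program.* Fix a large integer $\Pi$. Divide the neurons into $\Pi$ pairs of tracks, each track having length of order $N/\Pi$ and being preceded by $\lceil\sqrt N\rceil$ idle neurons. Put $j_k=L+\lfloor k/d\rfloor$. These integers are distinct, since $d\le1$.

The profile of age $k$ is $\phi_k(j)=\phi(j-L-k/d)$ on the first track of a pair. On the second track we add $1_{j=j_k}$ to it. On the pair numbered $r$, call the age $k$ active at clock value $n$ if $0\le k<n$ and $n-k\equiv r\pmod\Pi$. For large $\Pi$, the active profiles on a track have disjoint supports.

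Set $g_{j,n,z}=0$ outside these supports. On the support of an active $\phi_k$, put $\alpha=\phi_k(j)/(L+1)$. If $k=0$, let $g_{j,n,z}=\alpha z$. If $k\ge1$, let $g_{j,n,z}$ be a smooth monotone function of slope less than $\Lambda$ that equals $\pm\alpha$ whenever $\pm\Lambda_1u\ge\alpha$.

*The run.* We show by induction on $n=n(t)\in[1,M]$ that the kernel values on each track are

$$\frac{u_j(t)-qu_{j-1}(t)}p=\frac1{L+1}\sum_{k\text{ active}}\phi_k(j)\,z(t-k).\tag{E.4}$$

This is immediate except on the support of an active $\phi_k$ with $k\ge1$. There, the age $k-1$ was active one step earlier. With $y=j-L-k/d$, the induction hypothesis gives

$$(L+1)\,z(t-k)\,u_j(t-1)\ge\mathrm E\phi(y+\bar\zeta)-(L+1)\big(q^{\Pi/d-2L}+q^{\sqrt N}\big).$$

The two error terms come from the other pulses on the track and from the preceding track. For large $\Pi$ and $N$, their total is less than $\eta/\Lambda_1$. By (E.3), $\Lambda_1z(t-k)u_j(t-1)\ge\alpha$, which completes the induction.

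*The readout.* At the position $j_k$, subtract (E.4) on the first track of each pair from (E.4) on the second, and sum over the pairs. On $\mathcal E$, the age $k$ is active on exactly one pair, so the result is $z(t-k)/(L+1)$. This readout has $\sum_iW_i=0$ and bounded norm. It is available whenever $j_k$ lies within the tracks, hence for all $k\le\gamma N$. Lemma E.1 and Corollary E.2 conclude the proof. $\square$

## F The horizon of the approximating vector autoregressive system

**Proof of Theorem 1.3.** Normalize $H(z(t))$ to have mean zero and variance one. Put $\mathbf b=\operatorname{Cov}(H(z(t)),\mathbf x(t))$, so that $\|\mathbf b\|_\infty\le1$. By independence,

$$\operatorname{Cov}(H(z(t-j)),\mathbf x(t))=A^j\mathbf b.$$

Let $\mathbf W=(\Gamma+\lambda\mathbb I)^{-1}A^k\mathbf b$ and $\varrho_j=\mathbf W^\top A^j\mathbf b$. Then $\tilde C=\varrho_k=\mathbf W^\top(\Gamma+\lambda\mathbb I)\mathbf W$. Bessel's inequality and the Cauchy–Schwarz inequality give

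$$\sum_j\varrho_j^2\le\tilde C,\qquad\|\mathbf W\|_1\le e^\ell\,\tilde C^{1/2}.$$

Consider the function

$$F(\varphi)=\frac{k!}{k^k}\,\mathbf W^\top\exp(ke^{\mathrm i\varphi}A)\,\mathbf b=\sum_{j\ge0}\frac{k!\,k^j}{k^k\,j!}\,\varrho_j\,e^{\mathrm ij\varphi}.$$

Its $k$th Fourier coefficient is $\tilde C$. Its mean square is at most $\tilde C$, since $k^j/j!\le k^k/k!$.

The absolute values in row $i$ of $A-pa\mathbb I$ sum to $q^i+|a|(q-q^i)\le q$. Hence

$$\|\exp(ke^{\mathrm i\varphi}A)\|_\infty\le e^{k(pa\cos\varphi+q)}.$$

Together with $k!\le e\sqrt k\,(k/e)^k$, this gives

$$|F(\varphi)|\le e^{1+\ell}\sqrt k\;e^{-kp(1-a\cos\varphi)}\,\tilde C^{1/2}.$$

Put $\theta=\sqrt{3\delta_k/p}$. If $\theta>\pi/2$, the claimed bound is trivial. Otherwise take the arc of length $2\theta$ centered at $0$ if $a\ge0$, and at $\pi$ if $a<0$. Off that arc,

$$1-a\cos\varphi\ge1-\cos\theta\ge\theta^2/3,$$

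so $|F|\le e\,k^{-1/2}\tilde C^{1/2}$ there. On the arc, estimate the Fourier integral by Cauchy–Schwarz. We obtain

$$\tilde C\le\Big(\sqrt{\theta/\pi}+e\,k^{-1/2}\Big)\tilde C^{1/2}.$$

Therefore $C\le2\tilde C\le4\theta/\pi+4e^2/k=O(\sqrt{\delta_k})$. This is less than $1/2$ whenever $k$ exceeds a sufficiently large multiple of $\ell$. $\square$

## References

[1] G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.

[2] L. Appeltant et al. Information processing using a single dynamical node as complex system. *Nature Communications* 2, 468 (2011).

[3] G. Ballarin, L. Grigoryeva, and J.-P. Ortega. Memory of recurrent networks: Do we compute it right? arXiv:2305.01457.

[4] A.-T. Clabaut, J. Auriol, I. Boussaada, and G. Mazanti. A mathematical framework for time-delay reservoir computing analysis. arXiv:2603.18706.

[5] J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar. Information processing capacity of dynamical systems. *Scientific Reports* 2, 514 (2012).

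[6] A. Douady and J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris* 290 (1980).

[7] L. E. Franks and I. W. Sandberg. An alternative approach to the realization of network transfer functions: the N-path filter. *Bell System Technical Journal* 39 (1960).

[8] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[9] S. Ganguli, D. Huh, and H. Sompolinsky. Memory traces in dynamical systems. *PNAS* 105 (2008).

[10] G. Giacomelli and A. Politi. Relationship between delayed and spatially extended dynamical systems. *Physical Review Letters* 76 (1996).

[11] L. Gonon, L. Grigoryeva, and J.-P. Ortega. Memory and forecasting capacities of nonlinear recurrent networks. arXiv:2004.11234.

[12] L. Grigoryeva, J. Henriques, L. Larger, and J.-P. Ortega. Optimal nonlinear information processing capacity in delay-based reservoir computers. arXiv:1411.2515.

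[13] M. Inubushi and K. Yoshimura. Reservoir computing beyond memory-nonlinearity trade-off. *Scientific Reports* 7 (2017).

[14] H. Jaeger. Short term memory in echo state networks. GMD Report 152 (2002).

[15] T. Jordan, M. Pollicott, and K. Simon. Hausdorff dimension for randomly perturbed self affine attractors. *Communications in Mathematical Physics* 270 (2007).

[16] M. Keane and M. Smorodinsky. A class of finitary codes. *Israel Journal of Mathematics* 26 (1977).

[17] F. Köster, S. Yanchuk, and K. Lüdge. Insight into delay based reservoir computing via eigenvalue analysis, arXiv:2009.07928; Master memory function for delay-based reservoir computers with single-variable dynamics, arXiv:2108.12643.

[18] L. Larger et al. Photonic information processing beyond Turing: an optoelectronic implementation of reservoir computing. *Optics Express* 20 (2012).

[19] Y. Paquot et al. Optoelectronic reservoir computing. *Scientific Reports* 2, 287 (2012).

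[20] F. Stelzer, A. Röhm, K. Lüdge, and S. Yanchuk. Performance boost of time-delay reservoir computing by non-resonant clock cycle. arXiv:1905.02534.
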